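\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Two-Thirds Power Law for State Lookahead on a Three-Receiver Broadcast Channel with Receiver Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies broadcast channels with receiver message side information (BCSI) whose encoder sees an i.i.d.\ state only $d$ symbols ahead. For finite channels with one receiver, or with degraded receivers, encoding the state in separate blocks comes within $O(\log d/d)$ of the noncausal capacity. We show that non-degraded channels can obey a different law. Our channel consists of two binary memories, whose cells are stuck independently with the same probability $p$, and three receivers, which read the two memories and their XOR. Its common message capacity with lookahead $d$ is
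\[
1-p-\Big(\frac{p(1-p)}{16\ln 2}\Big)^{1/3}d^{-2/3}+o(d^{-2/3}),
\]
and we find the corresponding constant for every supporting hyperplane of the capacity region. Encoders that see the state in consecutive blocks lose order $d^{-1/2}$, even if they pass information from each block to the next. The optimal code chains blocks whose shapes depend slightly on the state. For every finite BCSI, this construction makes an i.i.d.\ state as good as a state of fixed composition up to $O(d^{-2/3})$, and our channel shows that the exponent cannot be improved. The converse covers nonlinear codes and uses the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\section{Introduction}
Shannon \cite{shannon} found the capacity of a channel whose encoder knows the state causally, and Gelfand and Pinsker \cite{gp} found it when the whole state sequence is known in advance. Between these models lies the encoder with lookahead $d$, studied for additive interference in \cite{esz}, for discrete channels in \cite{weissman}, and together with feedback in \cite{shemuel,onestep}. For general channels its capacity is known through the finite-block bounds of \cite{weissman}. Li and El Gamal's proof of the Gelfand--Pinsker theorem \cite[Sec.~V]{sfrl} shows that a single receiver loses only $O(\log d/d)$, even when the state is processed in independent blocks of length $d$. The underlying channel simulation bound was sharpened in \cite{sriramu}.

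In a broadcast channel with receiver message side information (BCSI), each receiver knows the private messages of the others. Without state, the capacity region is known \cite{kramer}. With noncausal state, the model was studied in \cite{oechtering,asadi,sima}, and its common message case in \cite{khisti,nair}. Sima and Chen \cite{sima} characterized the region for two degraded receivers and constructed polar codes for it. Their codes combine network coding with the block chaining of \cite{mondelli}, and their main example is a memory with stuck cells. They also compared causal with noncausal knowledge, proving that one single-user capacity is positive whenever the other is.

Chaining enters \cite{sima} as a way of aligning polarized indices. That work suggests two questions about the channel itself. How far ahead must a broadcast encoder see the state? Can linking the blocks achieve something that no block-by-block encoder can, whatever its complexity?

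In this paper we answer both questions, with exact leading constants, for a three-receiver memory with stuck cells (Theorem~\ref{th:main}). To send a common message within $\epsilon$ of capacity, lookahead of order $\epsilon^{-3/2}$ is necessary and sufficient, while block encoders need order $\epsilon^{-2}$. We also show that the mechanism behind the gain is available on every finite BCSI (Theorem~\ref{th:general}). For degraded channels, order $\epsilon^{-1}\log(1/\epsilon)$ always suffices (Theorem~\ref{th:degraded}). We are not aware of an earlier channel for which the lookahead loss was shown to have the exponent $2/3$.

The exponent arises as follows. The XOR of two memories is useful when both use the same linear code. Rate is wasted in every block where their numbers of stuck cells differ. The encoder can postpone such an imbalance by moving a slightly biased set of cells into a later block. Holding an imbalance $b$ within a window of length $d$ reveals about $(b/d)^2$ bits per symbol about the fault pattern. An imbalance limited to $b$ overflows at a rate of about $1/b$. The sum of the two costs is smallest when $b$ is of order $d^{2/3}$. The converse shows that every code pays both costs.

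Several ingredients come from earlier work. Coding for stuck cells goes back to \cite{kuznetsov}, and we use the coset form in \cite{heegard}. Using one linear code for two summands is the idea of K\"orner and Marton \cite{korner}; see \cite{philosof,padakandla} for channels with state and for three receivers. We describe sets by their index in a shared random list, as in \cite{sfrl}. The reflecting barrier and its verification function come from singular stochastic control \cite{karatzas}. The converse uses the theorem of Gowers, Green, Manners and Tao \cite{ggmt} and an entropic Balog--Szemer\'edi--Gowers argument \cite{tao,ggmt}.

Section II gives the model and the tools. Section III presents the chaining construction for general channels. Section IV proves the exact law and compares it with the degraded case. Section V concludes.

\section{Models and Notations}
\subsection{Channel Model}
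A BCSI with state has finite alphabets, an i.i.d.\ state of law $P_S$, and a memoryless transition law $P_{Y_1,\ldots,Y_K|X,S}$. The messages $M=(M_0,M_1,\ldots,M_K)$ are independent and uniform, with rates $R_0,\ldots,R_K$. Receiver $k$ knows $M_j$ for $j\notin\{0,k\}$ and decodes $(M_0,M_k)$ from $Y_k^{1:n}$. The average error probability must vanish as $n\to\infty$. Under this criterion the encoder may be taken deterministic.

An encoder has \emph{lookahead $d$} if $X^i$ is a function of $(M,S^{1:\min(i+d,n)})$. Let $\cI_j=[(j-1)m+1:jm]$. A \emph{block encoder of length $m$} is one in which $X^i$ is a function of $(M,S^{1:jm})$ for $i\in\cI_j$. It has lookahead $m-1$, and it may carry any information forward from earlier blocks. In both cases $d$ or $m$ stays fixed as $n\to\infty$.

For weights $\lambda_k\ge0$ with sum $\Lambda$, let $C_\lambda$, $C_\lambda(d)$ and $C^{\rm blk}_\lambda(m)$ be the suprema of $\sum_k\lambda_k(R_0+R_k)$ for noncausal, lookahead and block encoders, respectively.

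Logarithms and entropies are in bits, and $\ln$ is the natural logarithm. We write $X^{\cT}=(X^i:i\in\cT)$, and $[x]_b$ for the point of $[-b,b]$ nearest to $x$.

\subsection{Strategies, Shared Lists and Reflected Walks}
A \emph{strategy} of length $n$ is a random variable $\Pi$, independent of the state, together with a map $X^{1:n}=f(\Pi,S^{1:n})$.

\begin{lemma}\label{le:strategy}
If $f$ has lookahead $d$, then all tuples with $R_0+R_k\le I(\Pi;Y_k^{1:n})/n$ for every $k$ lie in the capacity region with lookahead $d$. The same holds for block encoders of length $m$ when $n=m$.
\end{lemma}
\begin{IEEEproof}
There are finitely many maps $f(\pi,\cdot)$. Using them as input letters, as in \cite{shannon}, gives a memoryless broadcast channel without state. Draw an i.i.d.\ codeword for each message tuple. The codewords consistent with the side information of receiver $k$ form a random code of rate $n(R_0+R_k)$ per letter, so the point-to-point analysis applies.
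\end{IEEEproof}

We may therefore put any shared randomness into $\Pi$. A \emph{shared list} is an i.i.d.\ sequence included in $\Pi$.

\begin{lemma}\label{le:list}
Let a random target set be independent of a shared list, and let $q>0$ be its probability under the law of one entry. The index $D$ of the first entry in the target satisfies $H(D)\le\ell+\log(\ell+1)+1$, where $\ell=\E\log(1/q)$.
\end{lemma}
\begin{IEEEproof}
Given the target, $D$ has mean $1/q$, so $\E\log D\le\ell$. Every positive integer random variable satisfies $H(D)\le\E\log D+\log(\E\log D+1)+1$ \cite[App.~B]{sfrl}.
\end{IEEEproof}

Our targets are binomial events. If $N\ge1$ and $N/2+u\in[0:N]$, then
\begin{equation}\label{eq:bin}
-\ln\Pr\{\mathrm{Bin}(N,\tfrac12)=\tfrac N2+u\}\le\frac{2u^2}{N}\Big(1+\frac{2u^2}{N^2}\Big)+\ln(N+1).
\end{equation}
This follows from the usual lower bound on the probability of a type class, because the divergence of $\mathrm{Bern}(\frac12+x)$ from $\mathrm{Bern}(\frac12)$ is at most $2x^2+4x^4$ nats.

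For i.i.d.\ steps $\zeta_1,\zeta_2,\ldots$ and a barrier $b>0$, define the \emph{reflected walk} and its \emph{overflow} by $B_j=0$ for $j\le0$ and
\begin{equation}\label{eq:walk}
B_j=[B_{j-1}+\zeta_j]_b,\qquad w_j=B_{j-1}+\zeta_j-B_j .
\end{equation}
Write $\langle x\rangle=\limsup_{J\to\infty}J^{-1}\sum_{j\le J}\E x_j$.

\begin{lemma}\label{le:walk}
We have $\langle|w|\rangle\le|\E\zeta_1|+\E\zeta_1^2/(2b)$. If $\zeta_1$ is symmetric, with variance $s^2\le b^2$ and $\E\zeta_1^4\le4s^4$, then also
\[
\langle B^2\rangle\le b^2/3+O(b^{3/2}s^{1/2}),\qquad \E(B_j-B_i)^2\le4(j-i)s^2\quad(i\le j).
\]
\end{lemma}
\begin{IEEEproof}
If $w_j\ne0$, then $|B_j|=b$ and $w_j$ has the sign of $B_j$. Hence $(B_{j-1}+\zeta_j)^2\ge B_j^2+2b|w_j|$. Taking expectations and summing over $j$ gives the first bound. In the same way,
\[
(B_{j-1}+\zeta_j)^4=B_j^4+4b^3|w_j|+6b^2w_j^2+4b|w_j|^3+w_j^4 .
\]
Since $|w_j|\le|\zeta_j|$, in the symmetric case this yields
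$6s^2\langle B^2\rangle\le2b^2s^2+6b^2\langle w^2\rangle+O(bs^3)$.
The second bound follows because $\langle w^2\rangle^2\le\langle|w|\rangle\langle|w|^3\rangle=O(s^5/b)$.

For the last bound we may assume $i\ge0$. Let $u$ be the last index in $[i+1:j]$ with $B_u=-b$, or $u=i$ if there is none. Then $B_j-B_i\le B_j-B_u\le\zeta_{u+1}+\cdots+\zeta_j$. The symmetric argument bounds $B_i-B_j$. Thus $|B_j-B_i|\le\max_{i\le u\le j}|\zeta_{u+1}+\cdots+\zeta_j|$, and Doob's inequality applies.
\end{IEEEproof}

\subsection{Ruzsa Distance}
Let $\cW$ be a finite set. The Ruzsa distance between two laws on $\F_2^{\cW}$ is
\[
\dist(U;U')=H(U\oplus U')-\tfrac12H(U)-\tfrac12H(U'),
\]
where $U$ and $U'$ are independent and have these laws. For a subspace $\cC$, let $U_{\cC}$ be uniform on $\cC$, and let $\rk_{\cC}(\cB)$ be the dimension of the projection of $\cC$ onto the coordinates $\cB\subseteq\cW$. We use the entropic form of the polynomial Freiman--Ruzsa theorem.

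\begin{proposition}[{\cite[Theorem 1.8]{ggmt}}]\label{pr:pfr}
For every random variable $U$ on $\F_2^{\cW}$ there is a subspace $\cC$ with $\dist(U;U_{\cC})\le6\dist(U;U)$.
\end{proposition}

\begin{lemma}\label{le:rank}
If $\delta=\dist(U;U_{\cC})$, then $H(U\bmod\cC)\le2\delta$, and $|H(U^{\cB})-\rk_{\cC}(\cB)|\le2\delta$ for every $\cB\subseteq\cW$.
\end{lemma}
\begin{IEEEproof}
Put $x=H(U\bmod\cC)$ and $y=\dim\cC-H(U|U\bmod\cC)$. Both are nonnegative. Since $H(U\oplus U_{\cC})=x+\dim\cC$, we have $x+y=2\delta$. Given the coset, $U^{\cB}$ takes at most $2^{\rk_{\cC}(\cB)}$ values, so $H(U^{\cB})\le x+\rk_{\cC}(\cB)$. Given the coset and $U^{\cB}$, the entropy of $U$ is at most $\dim\cC-\rk_{\cC}(\cB)$. Therefore $H(U^{\cB})\ge H(U^{\cB}|U\bmod\cC)\ge\rk_{\cC}(\cB)-y$.
\end{IEEEproof}

\section{Chained Codes for General BCSI with State}
We begin with the simplest form of the construction. The composition of $m$ i.i.d.\ states fluctuates by order $\sqrt m$. The next theorem removes this fluctuation at a cost of order $m^{1/3}$ bits per block.

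Discard states of probability zero. Let $c=(c_s)$ be nonnegative integers with sum $m$ and $|c_s-mP_S(s)|<1$. Let $\bar S^{1:m}$ be uniform over the sequences of composition $c$.

\begin{theorem}\label{th:general}
For every finite BCSI with state there is a constant $\kappa$ with the following property. Apply any noncausal strategy $(\bar\Pi,f)$ of length $m$ to the state $\bar S^{1:m}$, and let $\bar Y_k^{1:m}$ be the outputs. Then, for the i.i.d.\ state, the capacity region with lookahead $2m-1$ contains all tuples with
\[
R_0+R_k\le\Big(\frac1mI(\bar\Pi;\bar Y_k^{1:m})-\kappa m^{-2/3}\Big)^+,\qquad k=1,\ldots,K.
\]
\end{theorem}

\subsection{Coding Protocol}
It suffices to treat large $m$. We build a strategy of length $n=Jm$. Let $N_j$ be the composition of the state on $\cI_j$, and let $b=\lfloor m^{2/3}\rfloor$. Run \eqref{eq:walk} in each coordinate, with steps $N_j-c$. Lemma~\ref{le:walk} gives $\langle\|w\|_1\rangle=O(m^{1/3})$. Call $\cI_j$ typical if $\|N_j-c\|_\infty\le b$. This fails with probability $e^{-\Omega(m^{1/3})}$.

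\emph{Forming the blocks.} If $\cI_j$ is typical, let $\cF_j$ be the first set, in a shared list of uniformly random subsets of $\cI_j$, on which the state has composition $\lfloor c/2\rfloor+B_j$. Otherwise let $\cF_j=\emptyset$. Apply \eqref{eq:bin} to each state, with $u=O(b)$. By Lemma~\ref{le:list}, the typicality flag and the index together have entropy $O(m^{1/3})$. For $2\le j\le J$ put
\[
\cQ_j=(\cI_j\setminus\cF_j)\cup\cF_{j-1},
\]
and denote its composition by $c+w_j'$. If both intervals are typical, this composition is $N_j-B_j+B_{j-1}=c+w_j$. Hence $\langle\|w'\|_1\rangle=O(m^{1/3})$.

\emph{Correcting the overflow.} Put $\cQ_j$ in a shared random order. Discard the shortest initial segment whose removal leaves at most $c_s$ positions of each state $s$. If state $s$ has surplus $v>0$, its $v$th occurrence has mean position $v(|\cQ_j|+1)/(c_s+v+1)=O(v)$. So the segment has mean length $O(\|w_j'\|_1)$. Now append fictitious positions to complete the composition to $c$. Their mean number is also $O(\|w'_j\|_1)$.

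\emph{Encoding block $j$.} Apply a fresh shared random permutation to these $m$ positions. The resulting state word is distributed as $\bar S^{1:m}$. Encode it with an independent copy $\bar\Pi_j$ of the given strategy, and transmit the inputs that belong to real positions. Unused positions carry a fixed input. Since $\cQ_j\subseteq\cI_{j-1}\cup\cI_j$ and its inputs depend only on $S^{1:jm}$, the lookahead is $2m-1$.

\subsection{Rate Analysis}
Let $\Pi_0$ consist of the lists, orders and permutations, and let $\Pi=(\Pi_0,\bar\Pi_2,\ldots,\bar\Pi_J)$. For the analysis, pass the fictitious inputs through independent copies of the channel. This completes the output of block $j$ at receiver $k$ to a word $\bar Y_{k,j}$, and $(\bar\Pi_j,\bar Y_{k,j})$ has the law of $(\bar\Pi,\bar Y_k^{1:m})$.

Let $\Theta$ collect the flags, the indices, the lengths of the discarded segments, and the fictitious outputs of receiver $k$. For large $J$ we have $H(\Theta|\Pi_0)=O(Jm^{1/3})$. The triple $(\Pi_0,\Theta,Y_k^{1:n})$ determines every $\bar Y_{k,j}$. Since the components of $\Pi$ are independent,
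\begin{align*}
I(\Pi;Y_k^{1:n})&\ge I(\bar\Pi_2,\ldots,\bar\Pi_J;Y_k^{1:n},\Theta|\Pi_0)-H(\Theta|\Pi_0)\\
&\ge(J-1)I(\bar\Pi;\bar Y_k^{1:m})-O(Jm^{1/3}).
\end{align*}
Letting $J\to\infty$ in Lemma~\ref{le:strategy} proves Theorem~\ref{th:general}.

\section{BCSI with Stuck Cells and with Finite Lookahead}
Fix $0<p<1$. The \emph{XOR memory} has input $(X_1,X_2)\in\F_2^2$ and state $(S_1,S_2)$. The two components of the state are independent, and each equals $0$, $1$ or $*$ with probabilities $p/2$, $p/2$ and $1-p$. The outputs are
\[
Y_k=\begin{cases}X_k,&S_k=*,\\ S_k,&S_k\ne*,\end{cases}\quad k=1,2,\qquad Y_3=Y_1\oplus Y_2 .
\]
For $\lambda_1,\lambda_2,\lambda_3\ge0$ define
\[
\gamma=\big(\min\{\lambda_1,\lambda_2,\lambda_3,\lambda_1+\lambda_2-\lambda_3\}\big)^+ .
\]

\begin{theorem}\label{th:main}
For the XOR memory, $C_\lambda=\Lambda(1-p)+(\lambda_3-\lambda_1-\lambda_2)^+p(1-p)$. For fixed $p$ and $\lambda$, as $d,m\to\infty$,
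\begin{align}
C_\lambda-C_\lambda(d)&=\Big(\frac{9\Lambda\gamma^2p(1-p)}{16\ln2}\Big)^{1/3}d^{-2/3}+o(d^{-2/3}),\label{eq:law}\\
C_\lambda-C^{\rm blk}_\lambda(m)&=\gamma\Big(\frac{p(1-p)}{\pi}\Big)^{1/2}m^{-1/2}+o(m^{-1/2}).\label{eq:blocklaw}
\end{align}
The noncausal common message capacity is $1-p$. Its losses under the two restrictions are given by \eqref{eq:law} and \eqref{eq:blocklaw} with $\Lambda=1$ and $\gamma=1/3$.
\end{theorem}

\begin{remark}
The exponent in Theorem~\ref{th:general} is optimal. Under the fixed composition $c$, each memory has $pm+O(1)$ stuck cells. Rule (a) below then gives $I(\bar\Pi;\bar Y_k^{1:m})\ge(1-p)m-O(\log m)$ for all $k$. A penalty $o(m^{-2/3})$ in Theorem~\ref{th:general} would therefore contradict \eqref{eq:law}.
\end{remark}

In Sections IV-A to IV-C, implied constants depend only on $p$ and $\lambda$. Let $\cA_k=\{i:S_k^i\ne*\}$ for $k=1,2$, and put
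\[
\xi^i=\mathbf 1\{i\in\cA_1\}-\mathbf 1\{i\in\cA_2\},\qquad \xi(\cT)=\sum_{i\in\cT}\xi^i,\qquad\sigma^2=\E(\xi^i)^2=2p(1-p).
\]
We call $\xi(\cT)$ the \emph{imbalance} of $\cT$.

\subsection{Coset Codes for One Block}
Let $T_1,T_2$ be independent uniform words in $\F_2^n$, and let $T_3=T_1\oplus T_2$. Take $\Pi=(\Pi_0,T_1,T_2)$, where $\Pi_0$ is independent shared randomness. With $\tilde Y_k=Y_k^{1:n}\oplus T_k$, for any law of the state,
\begin{equation}\label{eq:dither}
I(\Pi;Y_k^{1:n})\ge I(T_k;Y_k^{1:n}|\Pi_0)\ge n-H(\tilde Y_k|\Pi_0).
\end{equation}
For $k=1,2$, the values of $\tilde Y_k$ are prescribed on $\cA_k$ and free elsewhere. The encoder's task is to keep the three entropies small.

Consider a set $\cQ$ of at most $3m$ positions and subsets $\cU,\cV\subseteq\cQ$ with $|\cU|\ge|\cV|$. Call a binary matrix with rows indexed by $\cQ$ \emph{suitable} if its first $|\cU|$ columns are invertible on the rows $\cU$, and its first $|\cV|$ columns are invertible on the rows $\cV$.

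A uniform matrix is suitable with probability at least $1/64$. Indeed, each of the following three events has probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$, given the preceding ones. First, the first $|\cV|$ columns are invertible on $\cV$. Second, they have full rank on $\cU$; here the rows in $\cU\cap\cV$ are already independent, and at least $|\cV|-|\cU\cap\cV|$ fresh rows remain. Third, the next $|\cU|-|\cV|$ columns complete a basis of $\F_2^{\cU}$.

Take the first suitable matrix from a shared list of uniform $3m\times3m$ matrices, ignoring unused rows. Its first $|\cU|$ and first $|\cV|$ columns span codes $\cC\supseteq\cC'$ in $\F_2^{\cQ}$. Words of $\cC$ take arbitrary values on $\cU$, and words of $\cC'$ take arbitrary values on $\cV$. By Lemma~\ref{le:list}, the two codes are described by $O(\log m)$ bits.

Restrict $\cA_1,\cA_2$ to $\cQ$, and let their sizes be $N_1\ge N_2$. The other case is symmetric. The encoder has three rules.
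\begin{itemize}
\item[(a)] Take $(\cU,\cV)=(\cA_1,\cA_2)$. Choose $\tilde Y_1\in\cC$ and $\tilde Y_2\in\cC'$ with the prescribed values. The three outputs lie in codes of dimensions $(N_1,N_2,N_1)$.
\item[(b)] Take the same sets and the same $\tilde Y_1$. Choose $\tilde Y_3\in\cC'$ so that $\tilde Y_2=\tilde Y_1\oplus\tilde Y_3$ is correct on $\cA_2$. The dimensions are $(N_1,N_1,N_2)$.
\item[(c)] Take $\cU=\cA_1\cup\cA_2$ and $\cV=\cA_1\cap\cA_2$. Choose $\tilde Y_3\in\cC'$ with its forced values on $\cV$. Then choose $\tilde Y_1\in\cC$ so that $\tilde Y_1$ is correct on $\cA_1$ and $\tilde Y_1\oplus\tilde Y_3$ is correct on $\cA_2\setminus\cA_1$. The dimensions are $(|\cU|,|\cU|,|\cV|)$.
\end{itemize}

Suppose $\lambda_3\le\lambda_1+\lambda_2$, and put $N=(N_1+N_2)/2$ and $w=\xi(\cQ)$. For the better of (a) and (b), the weighted sum of the dimensions is
\[
\Lambda N+\tfrac12w^+(\lambda_1-|\lambda_2-\lambda_3|)+\tfrac12(-w)^+(\lambda_2-|\lambda_1-\lambda_3|)=\Lambda N+\tfrac\gamma2|w|+\alpha w,
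\]
where $\alpha$ depends only on $\lambda$.

Now partition $[1:n]$ into $J'$ such sets $\cQ_j$, determined by $\Pi_0$ and by side data $\Theta$, and use a fresh list of matrices for each. The sum of the terms $N$ has mean $pn$, and the sum of the terms $w$ has mean zero. Thus \eqref{eq:dither} gives
\begin{equation}\label{eq:partition}
\sum_k\lambda_kI(\Pi;Y_k^{1:n})\ge\Lambda(1-p)n-\Lambda H(\Theta)-\frac\gamma2\sum_j\E|\xi(\cQ_j)|-O(J'\log m).
\end{equation}
For a common message, use shared coins to apply (a) with probability $2/3$ and (b) with probability $1/3$. The three mean dimensions are then $N+|w|/6$ plus $w/3$, $-w/3$ and $0$, respectively. So each $I(\Pi;Y_k^{1:n})$ separately is at least the right side of \eqref{eq:partition} with $\Lambda=1$ and $\gamma=1/3$.

Take $n=m$ and a single block. By the central limit theorem and uniform integrability,
\begin{equation}\label{eq:clt}
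\E|\xi(\cI_1)|=(2+o(1))\sqrt{p(1-p)m/\pi}.
\end{equation}
This proves the achievability in \eqref{eq:blocklaw} when $\lambda_3\le\lambda_1+\lambda_2$. Otherwise, rule (c) has mean dimensions $m(2p-p^2,\,2p-p^2,\,p^2)$ and attains the stated value of $C_\lambda$ up to $O(\log m/m)$. In particular that value is achievable, and it is approached within $O(\log m/m)$ whenever $\gamma=0$.

\subsection{Coding Protocol}
Assume $\gamma>0$, and define
\begin{equation}\label{eq:barrier}
b_*=\Big(\frac{3\gamma\sigma^4d^2\ln2}{16\Lambda}\Big)^{1/3}.
\end{equation}
The leading term of \eqref{eq:law} equals $3\gamma\sigma^2/(8b_*)$. For large $d$ put
\[
b=\lfloor b_*\rfloor,\qquad m=\lfloor d^{9/10}\rfloor,\qquad r=\lfloor d/m\rfloor-1,\qquad n=Jm .
\]
Run \eqref{eq:walk} with $\zeta_j=\xi(\cI_j)$. The walk $B_j$ is the imbalance that is being postponed. To hold it cheaply, we spread it evenly over $r$ intervals. Define the integers
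\[
a_j=\Big\lfloor\frac{B_j}{r-1/2}\Big\rfloor,\qquad x_j=B_j-\sum_{i=j-r+1}^{j}a_i .
\]
Both are $O(b)=o(m)$.

\emph{Forming the blocks.} Let $\nu_j$ be the number of $i\in\cI_j$ with $\xi^i\ne0$. Call $\cI_j$ typical if $|\nu_j-\sigma^2m|\le m^{2/3}$ and $|\zeta_j|\le m^{2/3}$. This fails with probability $e^{-\Omega(m^{1/3})}$.

Use a shared list of pairs $(\cF,\cG)$, in which $\cF$ is a uniform subset of $\cI_j$ and $\cG$ is a uniform subset of $\cI_j\setminus\cF$. For a typical interval, let $(\cF_j,\cG_j)$ be the first pair with
\[
\xi(\cF_j)=a_j,\qquad\xi(\cG_j)=x_j.
\]
For an atypical interval, let both sets be empty. We postpone $\cF_j$ by $r$ blocks and $\cG_j$ by one block:
\[
\cQ_j=\big(\cI_j\setminus(\cF_j\cup\cG_j)\big)\cup\cG_{j-1}\cup\cF_{j-r},\qquad 1\le j\le J+r.
\]
Sets on the right whose index lies outside $[1:J]$ are empty. The blocks partition $[1:n]$ and have size at most $3m$.

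\emph{Encoding block $j$.} Apply the rules of Section IV-A to $\cQ_j$. This uses only $S^{1:jm}$, and $\cQ_j$ starts no earlier than $\cI_{j-r}$. The lookahead is therefore less than $(r+1)m\le d$.

\emph{Imbalance of the blocks.} If $j\le J$ and the intervals involved are typical, then
\[
\xi(\cQ_j)=\zeta_j-a_j-x_j+x_{j-1}+a_{j-r}=\zeta_j-B_j+B_{j-1}=w_j .
\]
By Lemma~\ref{le:walk},
\begin{equation}\label{eq:waste}
\limsup_{J\to\infty}\frac1n\sum_j\E|\xi(\cQ_j)|\le\frac{\sigma^2}{2b}+o(d^{-2/3}).
\end{equation}

\emph{Description of the blocks.} Suppose a set has imbalance $\zeta$ and contains $\nu$ positions with $\xi^i\ne0$. A uniform subset of it has imbalance $a$ with probability $\Pr\{\mathrm{Bin}(\nu,\frac12)=\frac\nu2+a-\frac\zeta2\}$. The deviations required of $\cF$ and $\cG$ are thus
\[
u_j=a_j-\zeta_j/2,\qquad u_j'=x_j-(\zeta_j-a_j)/2 .
\]
On a typical interval both are $o(m)$, so the first target has probability $e^{-o(m)}$. The probability that fewer than $\nu_j/4$ positions with $\xi^i\ne0$ lie outside $\cF$ is at most $e^{-\nu_j/8}$. Excluding that event therefore reduces the probability of the first target by at most a factor of two. Two applications of \eqref{eq:bin} show that the probability $q_j$ of meeting both targets satisfies
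\begin{equation}\label{eq:hit}
\ln\frac1{q_j}\le(2+o(1))\frac{u_j^2}{\sigma^2m}+O\Big(\frac{(u_j')^2}{m}+\log m\Big).
\end{equation}
Since $\sqrt m=o(b/r)$, we have $\E u_j^2\le(\E B_j^2+o(b^2))/r^2$. The denominator $r-1/2$ was chosen so that
\[
x_j+\frac{a_j}2=\frac1{r-1/2}\sum_{i=j-r+1}^{j-1}(B_j-B_i)+O(r).
\]
Lemma~\ref{le:walk} now gives $\E(u'_j)^2=O(d)$. The last term of \eqref{eq:hit} thus has mean $O(d^{1/10})$, which is $o(md^{-2/3})$.

Let $\Theta$ consist of the typicality flags and the indices of the chosen pairs. We have $rm=(1+o(1))d$, and $\langle B^2\rangle\le(1+o(1))b^2/3$ by Lemma~\ref{le:walk}. Lemma~\ref{le:list} yields
\begin{equation}\label{eq:hint}
\limsup_{J\to\infty}\frac{H(\Theta)}n\le\frac{2b^2}{3\sigma^2d^2\ln2}+o(d^{-2/3}).
\end{equation}
Insert \eqref{eq:waste} and \eqref{eq:hint} into \eqref{eq:partition}, and note that $\log m/m=o(d^{-2/3})$. The loss is at most
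\[
\frac{2\Lambda b_*^2}{3\sigma^2d^2\ln2}+\frac{\gamma\sigma^2}{4b_*}+o(d^{-2/3})=\frac{3\gamma\sigma^2}{8b_*}+o(d^{-2/3}).
\]
This proves the achievability in \eqref{eq:law}, including the common message case.

\subsection{Converse}
Fix any deterministic encoder of length $n$. Let $A^i=(\mathbf 1\{i\in\cA_1\},\mathbf 1\{i\in\cA_2\})$ and $A=A^{1:n}$. We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information computed with $(M,A)$ fixed at its realized value. These quantities are functions of $(M,A)$. Under this conditioning, the only randomness lies in the stuck values, which are independent uniform bits.

\emph{Step 1: The two parts of the loss.} For $\cT\subseteq[1:n]$ define
\[
h_k(\cT)=\mathsf H(Y_k^{\cT}),\qquad i_{jk}(\cT)=\mathsf I(Y_j^{\cT};Y_k^{\cT}),\qquad e=i_{12}+i_{13}+i_{23}.
\]
An integer argument $t$ stands for $[1:t]$. Each $i_{jk}$ is nondecreasing in $\cT$. Any two outputs determine the third, so all pairs have the same joint entropy $h$. Consequently, for $\{j,k,l\}=\{1,2,3\}$,
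\begin{equation}\label{eq:pairs}
e=2(h_1+h_2+h_3)-3h,\qquad h_j-h_k=i_{jl}-i_{kl}.
\end{equation}
The outputs and the stuck values determine each other, so $h(n)=|\cA_1|+|\cA_2|$. Moreover, for $k=1,2$,
\begin{equation}\label{eq:facets}
\E h_k(n)\ge pn,\qquad\E[h_k(n)+h_3(n)]\ge2pn,\qquad\E h_3(n)\ge p^2n .
\end{equation}
Put $I_k=I(A;Y_k^{1:n}|M)$. For codes with vanishing error, Fano's inequality gives
\begin{equation}\label{eq:fano}
n(R_0+R_k)\le n-H(Y_k^{1:n}|M)+o(n)=n-I_k-\E h_k(n)+o(n).
\end{equation}

If $\lambda_3\le\lambda_1+\lambda_2$, then $\lambda$ is a nonnegative combination of $(1,0,0)$, $(0,1,0)$, $(1,0,1)$ and $(0,1,1)$. Otherwise it is a nonnegative combination of the last two vectors and $(0,0,1)$. Hence \eqref{eq:facets} and \eqref{eq:fano} prove the formula for $C_\lambda$. This completes the case $\gamma=0$.

Let $\gamma>0$. Then $\lambda-\gamma(1,1,1)$ is still a nonnegative combination of the first four vectors. By \eqref{eq:pairs}, $\sum_k\E h_k(n)=3pn+\E e(n)/2$. It follows that
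\begin{equation}\label{eq:loss}
C_\lambda-\sum_k\lambda_k(R_0+R_k)\ge\Delta-o_n(1),\qquad
\Delta:=\frac1n\Big(\sum_k\lambda_kI_k+\frac\gamma2\E e(n)\Big).
\end{equation}
Here $o_n(1)$ vanishes as $n\to\infty$ with the other parameters fixed. Taking $\lambda=(\frac13,\frac13,\frac13)$ bounds the common message rate.

\emph{Step 2: Every encoder controls a random walk.} Define
\[
L(t)=\mathsf I(Y_1^{1:t};S_1^{1:n})-\mathsf I(Y_2^{1:t};S_2^{1:n}).
\]
For $k=1,2$, the function $\eta_k(t)=\mathsf H(Y_k^{1:t}|S_k^{1:n})$ is nondecreasing. Also $\eta_k(n)=h_k(n)-|\cA_k|$, so $\eta_1(n)+\eta_2(n)=i_{12}(n)$. By \eqref{eq:pairs}, $L=i_{13}-i_{23}-\eta_1+\eta_2$. All four functions are monotone and start at zero, and therefore
\begin{equation}\label{eq:variation}
\sum_{t=0}^{n-1}|L(t+1)-L(t)|\le e(n).
\end{equation}

For a block encoder and $t$ a multiple of $m$, the outputs up to time $t$ depend on no later state. Then $L(t)=\xi([1:t])$, and \eqref{eq:variation} gives $\E e(n)\ge\lfloor n/m\rfloor\,\E|\xi(\cI_1)|$. Together with \eqref{eq:clt} and \eqref{eq:loss}, this proves the converse in \eqref{eq:blocklaw}.

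From now on the encoder has lookahead $d$, where $d$ is large, and $b=b_*$. We may assume $\Delta\le3\gamma\sigma^2/(8b)$, since otherwise there is nothing to prove. As every $\lambda_k$ is positive,
\begin{equation}\label{eq:apriori}
I_k=O(nd^{-2/3}),\qquad\E e(n)=O(nd^{-2/3}).
\end{equation}
For $0\le t\le n-d$ put
\[
Z(t)=\xi([1:t+d])-L(t).
\]
The outputs up to time $t$ depend only on $(M,S^{1:t+d})$. Hence $L(t)$ and $Z(t)$ are functions of $(M,A^{1:t+d})$.

To interpret $Z(t)$, let
\[
\cW=[t+1:t+d],\qquad\cB_k=\cA_k\cap\cW,\qquad\varphi_k(\cB)=\mathsf H(Y_k^{\cB}|Y_k^{1:t}).
\]
For $k=1,2$, the pair $(Y_k^{1:t},Y_k^{\cB_k})$ is equivalent to $(Y_k^{1:t},S_k^{1:t+d})$. Its entropy is therefore $|\cA_k\cap[1:t+d]|+\eta_k(t)$. Subtracting $h_k(t)$ and taking the difference over $k$ gives
\begin{equation}\label{eq:buffer}
Z(t)=\varphi_1(\cB_1)-\varphi_2(\cB_2).
\end{equation}
In particular $|Z(t)|\le d$. Put $\varepsilon(t)=e(t+d)-e(t)$. By \eqref{eq:pairs} and monotonicity, $|\varphi_j(\cB)-\varphi_k(\cB)|\le\varepsilon(t)$ for all $\cB\subseteq\cW$. Thus for every $k\in\{1,2,3\}$,
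\begin{equation}\label{eq:anyk}
|Z(t)-\varphi_k(\cB_1)+\varphi_k(\cB_2)|\le2\varepsilon(t).
\end{equation}

\emph{Step 3: The cost of keeping $Z$ small.} Let
\[
v=\frac1n\sum_{t=0}^{n-2d}\E\big([Z(t)]_b\big)^2 .
\]
Define $g$ by $g(0)=g'(0)=0$ and $g''(z)=\frac3{2b}\big(1-([z]_b/b)^2\big)$. Then $g\ge0$, $|g'|\le1$, and $g''$ is Lipschitz with constant $3/b^2$. We have
\[
Z(t+1)=Z(t)+\xi^{t+d+1}-\big(L(t+1)-L(t)\big),
\]
and $\xi^{t+d+1}$ is independent of $Z(t)$. Taylor's theorem gives
\[
\E g(Z(t+1))\ge\E g(Z(t))+\frac{\sigma^2}2\E g''(Z(t))-\frac1{2b^2}-\E|L(t+1)-L(t)| .
\]
Sum over $t$, and use \eqref{eq:variation} and $0\le g(Z(t))\le d$. We obtain
\begin{equation}\label{eq:control}
\frac{\E e(n)}n\ge\frac{3\sigma^2}{4b}\Big(1-\frac v{b^2}\Big)-\frac1{2b^2}-o_n(1).
\end{equation}

\emph{Step 4: Each output reveals a linear code.} Fix $k$, and let $\iota(s)=I(A^s;Y_k^{1:n}|M,A^{1:s-1})$, with $\iota(s)=0$ for $s>n$. Then $\sum_s\iota(s)=I_k$. Put
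\[
\rho(t)=\E\varepsilon(t)+\sum_{s=t+1}^{t+2d}\iota(s).
\]
By \eqref{eq:apriori},
\begin{equation}\label{eq:rho}
\sum_{t=0}^{n-d}\rho(t)\le d\,\E e(n)+2dI_k=O(nd^{1/3}).
\end{equation}

\begin{lemma}\label{le:code}
For $0\le t\le n-d$ there is a random subspace $\cC'\subseteq\F_2^{\cW}$ such that
\begin{gather}
I(\cC';A^{\cW}|M,A^{1:t})\le\sum_{s\in\cW}\iota(s),\label{eq:leak}\\
\E\Big|Z(t)-\E\big[\rk_{\cC'}(\cB_1)-\rk_{\cC'}(\cB_2)\,\big|\,M,A\big]\Big|=O(\rho(t)).\label{eq:approx}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $j,l$ be the other two receivers, and put
\[
U=Y_k^{\cW},\qquad\Gamma_0=(M,A^{1:t},Y_k^{1:t}),\qquad\Gamma=(M,A,Y_k^{1:t},Y_l^{1:t+d}).
\]
Note that $\Gamma_0$ is a function of $\Gamma$. By the chain rule,
\begin{equation}\label{eq:other}
\mathsf I(U;Y_l^{1:t+d}|Y_k^{1:t})\le i_{kl}(t+d)-i_{kl}(t)\le\varepsilon(t).
\end{equation}
Since $Y_k^{1:t+d}$ depends on no state after time $t+2d$,
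\[
I(U;A|\Gamma_0)\le I(Y_k^{1:t+d};A^{t+1:n}|M,A^{1:t})\le\sum_{s=t+1}^{t+2d}\iota(s).
\]
Adding the two bounds gives
\begin{equation}\label{eq:gamma}
I(U;\Gamma|\Gamma_0)\le\rho(t).
\end{equation}

We next show that the law of $U$ given $\Gamma$ is close to uniform on a coset. Fix $(M,A)$ and all outputs up to time $t$. Under this conditioning, let $H_1,H_2,H_3$ be the entropies of the outputs on $\cW$, and let $H_*$ be their joint entropy. Put $V=Y_l^{\cW}$, and let $U'$ be a copy of $U$ that is conditionally independent of $U$ given $V$.

The word $U\oplus U'$ is a function of $(U,U')$ and also of $(U\oplus V,U'\oplus V)$. Submodularity gives
\[
H(U\oplus U')\le2H_k+2H_j-H(U,U',V)=2H_k+2H_j-2H_*+H_l .
\]
Therefore
\[
H(U\oplus U'|V)-H(U|V)\le2(H_1+H_2+H_3)-3H_* .
\]
The left side is the average, over $V$, of the Ruzsa distance between the law of $U$ given $\Gamma$ and itself. The right side is the sum of the three pairwise mutual informations on $\cW$. By the chain rule, its average over the past outputs is at most $\varepsilon(t)$.

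Proposition~\ref{pr:pfr} now supplies, for each value of $\Gamma$, a subspace $\cC=\cC(\Gamma)$. The distance $\delta(\Gamma)$ between $U_{\cC}$ and the conditional law of $U$ satisfies $\E\delta\le6\rho(t)$. The sets $\cB_1,\cB_2$ are functions of $A$. Thus \eqref{eq:anyk}, \eqref{eq:other} and Lemma~\ref{le:rank} prove \eqref{eq:approx} with $\cC$ in place of $\cC'$.

However, $\cC$ may depend on $A$ more strongly than \eqref{eq:leak} allows. So draw $\Gamma'$ from the conditional law of $\Gamma$ given $(\Gamma_0,U)$, using fresh randomness, and let $\cC'=\cC(\Gamma')$. Since $(\Gamma_0,U)$ is equivalent to $(M,A^{1:t},Y_k^{1:t+d})$, data processing gives \eqref{eq:leak}.

It remains to compare the two subspaces. The pair $(\Gamma',U)$ has the law of $(\Gamma,U)$. By conditional independence and \eqref{eq:gamma},
\[
I(U;\Gamma'|\Gamma)\le I(U,\Gamma;\Gamma'|\Gamma_0)=I(U;\Gamma'|\Gamma_0)\le\rho(t).
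\]
Lemma~\ref{le:rank}, with $\cB=\cW$, then gives
\[
H(U|\Gamma,\Gamma')\ge\E\dim\cC-2\E\delta-\rho(t).
\]
On the other hand, the cosets of $U$ modulo $\cC$ and modulo $\cC'$ determine its coset modulo $\cC\cap\cC'$. By the same lemma,
\[
H(U|\Gamma,\Gamma')\le4\E\delta+\E\dim(\cC\cap\cC').
\]
So $\cC\cap\cC'$ has mean codimension at most $37\rho(t)$ in $\cC$. The same holds in $\cC'$, because $\E\dim\cC'=\E\dim\cC$. For every $\cB$, the difference $|\rk_{\cC}(\cB)-\rk_{\cC'}(\cB)|$ is at most the sum of these two codimensions. This proves \eqref{eq:approx}.
\end{IEEEproof}

\emph{Step 5: The cost of letting $Z$ be large.} For a fixed subspace $\cC'$, put $\psi(\cB)=\rk_{\cC'}(\cB)-|\cB|/2$. Adding one element to $\cB$ changes $\psi$ by $\pm1/2$.

Under their unconditional law, $\cB_1$ and $\cB_2$ are specified by $2d$ independent $\mathrm{Bern}(p)$ variables, and $\psi(\cB_1)-\psi(\cB_2)$ has mean zero. Reveal these variables one at a time. Each martingale increment is a centered Bernoulli variable multiplied by a predictable factor of modulus at most $1/2$. Since $e^x\le1+x+x^2/2+|x|^3$ for $|x|\le1$, we get
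\begin{equation}\label{eq:mgf}
\ln\E\,e^{\theta(\psi(\cB_1)-\psi(\cB_2))}\le d\sigma^2\theta^2/8+d|\theta|^3,\qquad|\theta|\le1 .
\end{equation}

For $d\le t\le n-d$ take
\[
\theta=\frac{4[Z(t-d)]_b}{\sigma^2d}=O(d^{-1/3}).
\]
This is a function of $(M,A^{1:t})$, which is independent of $A^{\cW}$. In particular $\E[\theta(|\cB_1|-|\cB_2|)]=0$.

Given $(M,A^{1:t},\cC')$, apply the variational inequality $\E_Pf\le D(P\|Q)\ln2+\ln\E_Qe^f$, where $P$ is the conditional law of $A^{\cW}$ and $Q$ is its unconditional law. Lemma~\ref{le:code} and \eqref{eq:mgf} give
\begin{equation}\label{eq:dv}
\ln2\sum_{s\in\cW}\iota(s)\ge\E[\theta Z(t)]-\frac{d\sigma^2}8\E\theta^2-O\big(1+d^{-1/3}\rho(t)\big).
\end{equation}
Since $z[z]_b\ge([z]_b)^2$, the first two terms on the right are together at least
\[
\frac{2}{\sigma^2d}\E\big([Z(t-d)]_b\big)^2-\frac{4b}{\sigma^2d}\E|Z(t)-Z(t-d)| .
\]
By \eqref{eq:variation} and \eqref{eq:apriori},
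\[
\sum_{t=d}^{n-d}\E|Z(t)-Z(t-d)|\le n\sigma\sqrt d+d\,\E e(n)=O(n\sqrt d).
\]
Sum \eqref{eq:dv} over $t$. Each $\iota(s)$ appears at most $d$ times. Using \eqref{eq:rho} and dividing by $nd\ln2$, we obtain
\begin{equation}\label{eq:holding}
\frac{I_k}n\ge\frac{2v}{\sigma^2d^2\ln2}-O(d^{-5/6}),\qquad k=1,2,3 .
\end{equation}

\emph{Step 6: Adding the two costs.} Insert \eqref{eq:control} and \eqref{eq:holding} into \eqref{eq:loss}:
\[
\Delta\ge\frac{3\gamma\sigma^2}{8b}+v\Big(\frac{2\Lambda}{\sigma^2d^2\ln2}-\frac{3\gamma\sigma^2}{8b^3}\Big)-O(d^{-5/6})-o_n(1).
\]
The coefficient of $v$ is zero by \eqref{eq:barrier}. Letting $n\to\infty$ proves the converse in \eqref{eq:law} and completes the proof of Theorem~\ref{th:main}.

\subsection{Degraded BCSI with Finite Lookahead}
A loss of order $d^{-2/3}$ cannot occur for the degraded channels of \cite{sima}. The proof below iterates the single-user argument of \cite[Sec.~V]{sfrl}.

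\begin{theorem}\label{th:degraded}
For a finite BCSI with state in which $(X,S)\to Y_1\to\cdots\to Y_K$ is a Markov chain, and for all $\lambda$ and $m$,
\[
C_\lambda-C_\lambda(m-1)\le C_\lambda-C_\lambda^{\rm blk}(m)\le\frac{\Lambda K\big(\log(m\log|\mathcal S|+1)+4\big)}m .
\]
\end{theorem}
\begin{IEEEproof}
Only the second inequality needs proof. Take any noncausal code, let $i$ be a uniform time index, and put
\[
V_k=(i,M,S^{i+1:n},Y_k^{1:i-1},\ldots,Y_K^{1:i-1}).
\]
Then $V_{k+1}$ is a function of $V_k$. The past outputs of receivers $k+1,\ldots,K$ are generated from $Y_k^{1:i-1}$ by independent noise, so including them changes neither term in the Gelfand--Pinsker converse. That converse gives
\[
R_0+R_k\le I(V_k;Y_k)-I(V_k;S)+o_n(1).
\]

The conditional strong functional representation lemma \cite[Sec.~II]{sfrl} states the following. For finite $(S,V,V')$, one can write $V$ as a function of $(S,V',Z)$, with $Z$ independent of $(S,V')$ and
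\[
H(V|V',Z)\le I(S;V|V')+\log\big(I(S;V|V')+1\big)+4.
\]
Apply it to $m$ i.i.d.\ copies, generating $V_K^{1:m},\ldots,V_1^{1:m}$ in this order from $S^{1:m}$ and independent seeds. Generate $X^{1:m}$ from $(V_1^{1:m},S^{1:m})$ with one more seed, and let $\Pi$ consist of all the seeds. Then
\[
H(V_k^{1:m}|\Pi)\le mI(V_k;S)+K\big(\log(m\log|\mathcal S|+1)+4\big).
\]
Since $I(\Pi;Y_k^{1:m})\ge mI(V_k;Y_k)-H(V_k^{1:m}|\Pi)$, Lemma~\ref{le:strategy} completes the proof.
\end{IEEEproof}

\section{Conclusion}
For the three-receiver XOR memory with equal fault probabilities, we determined the $d^{-2/3}$ term of the lookahead loss on every supporting hyperplane of the capacity region. Whenever this term is nonzero, block encoders lose order $d^{-1/2}$. Linking the blocks thus gives a polynomial saving in lookahead. The same kind of chaining removes fluctuations of the state composition on every finite BCSI at a cost of $O(d^{-2/3})$, and this order is optimal over the class.

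Theorem~\ref{th:general} does not bound the distance to capacity for a general channel, since the fixed composition rates may themselves converge slowly. We have not determined whether the exponent $2/3$ can occur with two non-degraded receivers. We also make no claim about the complexity of our codes, whose encoders search long lists.

\end{document}
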